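\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\SEP}{\mathrm{SEP}}
\newcommand{\SINR}{\mathrm{SINR}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dec}{dec}

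\title{Sharp Worst-User Errors of the Performance Estimators for Symmetric
Linear-Quantized Precoding\\ on a Fixed Rayleigh Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear-quantized precoding lets a massive MIMO base station with $N$ antennas serve $K$
users through low-resolution converters. Its symbol error probability (SEP) and
signal-to-interference-plus-noise ratio (SINR) are usually estimated from a scalar
Gaussian model. Zhang and Xu bounded the error of this estimate for the channel-averaged
SEP by $O((\ln K/K)^{1/3})$. We determine how accurate the estimates can be for all users
of one channel realization. We assume i.i.d.\ Rayleigh fading, $N=\gamma K+O(1)$ with
$\gamma>1$, positive noise power, nonzero signal gain, and a rotational symmetry which
holds for uniform quantizers and square QAM. Given a typical channel, we show that the
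signal of every user is within $K^{-1+\epsilon}$ in total variation of a Gaussian model
with user-dependent parameters. For every positive rational precoding function, including
matched filtering, zero-forcing and regularized zero-forcing, the worst user then misses
the asymptotic SEP and SINR by $(\varsigma+o(1))\sqrt{2\ln K/K}$, with explicit constants
$\varsigma>0$ and Gumbel fluctuations. In SINR maximization, adapting a positive Lipschitz
precoding function to the Gram matrix of the channel does not improve even the constant.
A vanishing per-user power loading, which lies outside this class of precoders, reduces
the error of either metric to $K^{-1+\epsilon}$. Without the symmetry, the worst user can
be reduced to guessing.
\end{abstract}

\section{Introduction}

Low-resolution digital-to-analog converters (DACs) reduce the cost and the power
consumption of massive multiple-input multiple-output (MIMO) transmitters. The simplest
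way to use them is to apply a linear precoder and quantize its output. Such schemes are
commonly analyzed through the Bussgang decomposition, by treating the quantizer input as
Gaussian and the distortion as additional noise \cite{Jac,Sax}.

Wu et al.\ \cite{WLS} justified this heuristic in the large-system limit. For precoders
obtained by applying a function $f$ to the singular values of the channel, they proved
that the symbol error probability (SEP) and the signal-to-interference-plus-noise ratio
(SINR) converge to those of a scalar Gaussian model. They also showed that regularized
zero-forcing (RZF) is asymptotically optimal in this class. Zhang and Xu
\cite[Theorem~4.2]{ZX} gave the rate $O((\ln K/K)^{1/3})$ for the SEP, and studied the
stability of SINR maximization over a bounded Lipschitz class of functions $f$. In
\cite[Section~2.4]{ZX} they interpret the convergence as a guarantee of fairness among the
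users. However, both papers average over the channel, and after this averaging all users
have the same SEP by symmetry. During a coherence block the channel is fixed, and the
users differ. The statistically equivalent model of \cite{WLS,ZX} describes one data
vector sent through a freshly drawn channel, so it does not capture these differences.

Central limit theorems for nonlinear maps with fixed weights are known in learning theory
\cite{Gol,HL}. They concern Gaussian inputs, and their errors are not below the order
$K^{-1/2}$ at which the users differ. Rates close to $1/K$ are known for weighted sums
whose random weights are independent of the summands \cite{KS,BCG}. In precoding the data
are discrete, the quantizer is discontinuous, and the weights form a row of the very
matrix from which the precoder is computed.

In this paper we ask how far the estimates of \cite{ZX} can be improved when they are
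required to hold for every user on the realized channel. Under
Assumptions~\ref{a1}--\ref{a3} below, the contributions are as follows.
\begin{itemize}
\item \textbf{A Gaussian model for a fixed channel.} For well-conditioned precoders with
small cross-gains (Definition~\ref{regular}), the conditional law of each received signal
is within $K^{-1+\epsilon}$ in total variation of an explicit user-dependent Gaussian
model (Theorem~\ref{th-tv}). The exponent $1$ cannot be increased in general.
\item \textbf{The exact error of the worst user.} For positive rational $f$ and nonzero
signal gain, the largest error of the asymptotic SEP or SINR is
$(\varsigma+o(1))\sqrt{2\ln K/K}$ with $\varsigma>0$, and it has Gumbel fluctuations
(Theorem~\ref{th-gumbel}). Thus, in a bound of the form $O((\ln K/K)^{r})$ for all users,
the best exponent is $r=1/2$, and the logarithm is necessary.
\item \textbf{A lower bound for SINR maximization, and a way around it.} No choice of $f$
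from a positive bounded Lipschitz class, even one depending on $HH^{\HH}$, has a smaller
leading worst-user loss than the optimal RZF precoder (Theorem~\ref{th-maxmin}). An
explicit power loading reduces the loss to $K^{-1+\epsilon}$ (Theorem~\ref{th-load}).
\end{itemize}
We also show that some condition like our symmetry assumption is needed: under the
assumptions of \cite{ZX} alone, fairness can fail completely
(Proposition~\ref{pr-offset}).

Section~2 sets up the models. Section~3 proves the Gaussian approximation, Section~4
treats the worst user, and Section~5 treats SINR maximization. Section~6 concludes. Two
longer proofs are placed in the appendix.

\medskip\noindent\textbf{Notation:} We write $z^\dagger$ for the complex conjugate,
$(\cdot)^{\HH}$ for the conjugate transpose, and
$\langle z,z'\rangle=\mathrm{Re}(z^\dagger z')$ for $z,z'\in\CC$. The Euclidean and
spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\mathcal U(n)$
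is the unitary group. Positive constants $c,C$ do not depend on $K$ or on the user. The
bound $\tO(x)$ means $O(x\ln^C K)$. An event has \emph{overwhelming probability} if, for
every $A$, it fails with probability $O(K^{-A})$. We write $X\prec x$ or $X=O_\prec(x)$
if, for every $\epsilon>0$, $|X|\le K^\epsilon x$ with overwhelming probability. Uniform
bounds of this kind survive a maximum over polynomially many indices.

\section{System models and performance metrics}

\subsection{The original system model}

The users receive
\begin{equation}\label{model}
y=\eta\,H\,q(Ps)+n,
\end{equation}
where $H\in\CC^{K\times N}$ is the channel, $P\in\CC^{N\times K}$ is the precoder, $s$ is
the data vector, $n$ is the noise, $\eta>0$ is a scaling factor, and the quantizer $q$
acts entrywise.

\begin{assumption}\label{a1}
All entries of $H$, $n$ and $s$ are independent. They are distributed as $\CN(0,1/N)$, as
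$\CN(0,\sigma^2)$ with $\sigma>0$, and uniformly on a finite set
$\mathcal S\subset\CC\setminus\{0\}$, respectively. Moreover $N=\gamma K+O(1)$ for a fixed
$\gamma>1$. We put $\sigma_s^2=\E|s_1|^2$.
\end{assumption}

\begin{assumption}\label{a2}
The function $q:\CC\to\CC$ takes finitely many values, and its discontinuities lie on
finitely many lines.
\end{assumption}

\begin{assumption}\label{a3}
For some integers $m,m'\ge2$, we have $q(e^{i\pi/m}z)=e^{i\pi/m}q(z)$ for almost every
$z$, and $e^{i\pi/m'}\mathcal S=\mathcal S$.
\end{assumption}

The first two assumptions are essentially those of \cite{ZX}, with a rate for
$N/K\to\gamma$. The third is additional. It covers the uniform and constant-envelope
quantizers of \cite{WLS}, including one-bit DACs, together with square QAM and PSK of
even order at least four. It implies that $q$ is odd almost everywhere, that
$-\mathcal S=\mathcal S$, and that for $Z\sim\CN(0,1)$ and $\alpha>0$,
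\begin{equation}\label{sym}
\E s_1^2=0,\qquad \E[Zq(\alpha Z)]=\E[q(\alpha Z)^2]=0 .
\end{equation}

Write
\[
W=HH^{\HH}=U\diag(d_1^2,\dots,d_K^2)U^{\HH},\qquad H=W^{1/2}Q^{\HH},
\]
with $0<d_1\le\dots\le d_K$. By unitary invariance, we may take $U$ Haar distributed on
$\mathcal U(K)$, the matrix $Q$ is a uniformly distributed $N\times K$ isometry, and $U$,
$(d_i)$, $Q$ are independent. The precoders of \cite{WLS,ZX} are
\[
P_f=Qf(W^{1/2}).
\]
The choices $f(x)=x$, $1/x$ and $x/(x^2+\rho)$ give matched filtering, zero-forcing (ZF)
and RZF. Let
\[
\Theta_0=[1-\gamma^{-1/2},\,1+\gamma^{-1/2}],\qquad
\Theta=[\tfrac12-\tfrac12\gamma^{-1/2},\,\tfrac32+\tfrac12\gamma^{-1/2}].
\]
For a fixed $\Lambda\geq1$, let $B_\Lambda$ be the set of $f:\Theta\to[1/\Lambda,\Lambda]$
with $\Lip(f)\le\Lambda$. This is the class of \cite[Section~5]{ZX} with a positive lower
bound. Functions on $\Theta$ are extended by constants; by Lemma~\ref{le-spec} the
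extension is immaterial. We also need a larger class of precoders.

\begin{definition}\label{regular}
A precoder $P=QF$ is \emph{regular} if $F\in\CC^{K\times K}$ is a measurable function of
$W$ and, for some constant $C$ and with overwhelming probability, the singular values of
$F$ lie in $[1/C,C]$ and $G:=HP=W^{1/2}F$ satisfies
$\max_{j\ne k}|G_{kj}|\le C\ln K/\sqrt K$.
\end{definition}

\subsection{The asymptotic model}

For $Z\sim\CN(0,1)$ define
\[
C_1(\alpha)=\frac{\E[Z^\dagger q(\alpha Z)]}{\alpha},\qquad
C_2(\alpha)^2=\E|q(\alpha Z)|^2-\alpha^2|C_1(\alpha)|^2 .
\]
Both are smooth in $\alpha>0$, as one sees by moving $\alpha$ into the Gaussian density.
If $C_1(\alpha)\ne0$ then $C_2(\alpha)>0$, because $q$ takes finitely many values. Let
$d^2$ have the Marchenko--Pastur law of ratio $1/\gamma$. Then $d$ has support
$\Theta_0$, $\E d^2=1$ and $\var[d^2]=1/\gamma$. The asymptotic model of \cite{WLS} is
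$\bar y=\eta\overline T_s s_1+\eta\overline T_gZ+n_1$, with $Z$ independent of
$(s_1,n_1)$, $\bar\alpha^2=\sigma_s^2\E[f(d)^2]/\gamma$, and
\[
\overline T_s=C_1(\bar\alpha)\E[df(d)],\qquad
\overline T_g^{\,2}=\sigma_s^2|C_1(\bar\alpha)|^2\var[df(d)]+C_2(\bar\alpha)^2 .
\]

\subsection{SINR and SEP on a fixed channel}

Let $\dec$ map a point to the nearest element of $\mathcal S$. When $\overline T_s\ne0$,
the receivers use the scaling $\beta=1/(\eta\overline T_s)$. With
$\rho_k=\E[s_k^\dagger y_k\mid H]/\sigma_s^2$, define
\[
\SEP_k(H)=\P(\dec(\beta y_k)\ne s_k\mid H),\qquad
\SINR_k(H)=\frac{\sigma_s^2|\rho_k|^2}{\E[|y_k|^2\mid H]-\sigma_s^2|\rho_k|^2}.
\]
These are the metrics of \cite{ZX}, conditioned on $H$. Their asymptotic estimators are
\[
\overline{\SEP}=\P(\dec(\beta\bar y)\ne s_1),\qquad
\overline{\SINR}=\frac{\sigma_s^2\eta^2|\overline T_s|^2}{\eta^2\overline T_g^{\,2}+\sigma^2}.
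\]

\subsection{Preliminaries on random matrices}

\begin{proposition}[{\cite[Theorem~15 and Corollary~17]{MM}}]\label{pr-conc}
Haar measure on $\mathcal U(n)$, with the Frobenius metric, satisfies a logarithmic
Sobolev inequality with constant $6/n$. In particular, a real $L$-Lipschitz function $X$
satisfies $\P(|X-\E X|\ge x)\le2e^{-nx^2/(12L^2)}$.
\end{proposition}

For a real function $\varphi$ put
\[
\mu_k(\varphi)=\varphi(W^{1/2})_{kk}=\sum_i|U_{ki}|^2\varphi(d_i),\quad
\bar\mu(\varphi)=\frac1K\sum_i\varphi(d_i),\quad
\Delta_k(\varphi)=\mu_k(\varphi)-\bar\mu(\varphi).
\]

\begin{lemma}\label{le-spec}
Under Assumption~\ref{a1}, $d_1$ and $d_K$ are within $O_\prec(K^{-2/3})$ of the
endpoints of $\Theta_0$, and
\begin{equation}\label{lin}
\sup_{\Lip(\varphi)\le1}|\bar\mu(\varphi)-\E\varphi(d)|\prec K^{-1}.
\end{equation}
Moreover, with overwhelming probability,
\begin{equation}\label{entries}
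\sup_{\Lip(\varphi)\le1}\ \max_{j,k}\
\bigl|\bigl(\varphi(W^{1/2})-\bar\mu(\varphi)I\bigr)_{kj}\bigr|\le C\ln K/\sqrt K .
\end{equation}
In particular, $P_f$ is regular whenever $f\in B_\Lambda$ is a measurable function of $W$.
\end{lemma}

\begin{proof}
By eigenvalue rigidity \cite[Theorem~2.10]{BEKYY}, $d_i^2$ differs from the $i/K$
quantile of the Marchenko--Pastur law of ratio $K/N$ by
$O_\prec(K^{-2/3}\min\{i,K+1-i\}^{-1/3})$. These errors have average $O_\prec(1/K)$.
Changing the ratio to $1/\gamma$ changes the distribution function by $O(1/K)$. This
gives the first two claims.

Let $\Pi_l$ be the projection onto the first $l$ columns of $U$. The entry $(\Pi_l)_{kj}$
is $2$-Lipschitz in $U$ and has mean $(l/K)\mathbf 1_{j=k}$. By
Proposition~\ref{pr-conc}, with overwhelming probability all these entries are within
$\ln K/\sqrt K$ of their means. Now \eqref{entries} follows from
$\varphi(W^{1/2})=\varphi(d_K)I-\sum_{l<K}(\varphi(d_{l+1})-\varphi(d_l))\Pi_l$.
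\end{proof}

\section{Quantifying the effect of model change on a fixed channel}

We need two intermediate results, which are proved in the appendix under
Assumptions~\ref{a1}--\ref{a3}. Spheres carry the uniform probability measure, and
$\mathcal P_{1,2}$ is the orthogonal projection onto the spherical harmonics of degrees
$1$ and $2$. The first result concerns a single data vector. Put
\[
\Gamma(t,\xi,\alpha)=\exp\bigl(i\langle t,C_1(\alpha)\xi\rangle-C_2(\alpha)^2|t|^2/4\bigr).
\]

\begin{lemma}\label{le-slice}
Let $h\in\CC^N$ be a unit vector with $\|h\|_\infty\le\ln N/\sqrt N$. Let
$t,\xi\in\CC$ satisfy $|t|,|\xi|\le\ln N$, and let $\alpha$ lie in a fixed compact subset
of $(0,\infty)$. On the unit sphere of $h^\perp$ define
\[
\Phi(u)=\exp\bigl(i\langle t,h^{\HH}q(\xi h+\alpha\sqrt N\,u)\rangle\bigr).
\]
Then, uniformly, $\E\Phi=\Gamma(t,\xi,\alpha)+\tO(N^{-1})$ and
$\|\mathcal P_{1,2}\Phi\|_2=\tO(N^{-1/2})$.
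\end{lemma}

The second result controls an average over all data vectors when they share one random
rotation. It requires no continuity.

\begin{lemma}\label{le-rot}
Fix $C_0$, and let $L:\CC^K\to\CC^{N-1}$ be linear with $\|L\|\le C_0$. For each
$s\in\mathcal S^K$ let $\Phi_s$ be a Borel function on the unit sphere of $\CC^{N-1}$ with
$|\Phi_s|\le1$ and $\|\mathcal P_{1,2}\Phi_s\|_2\le\delta$. Suppose that $\Phi_s=0$
whenever $\|Ls\|^2<K/C_0$. If $O$ is Haar distributed on $\mathcal U(N-1)$ and
$S(O)=\E_s\Phi_s(OLs/\|Ls\|)$, then, uniformly,
\[
S(O)-\E S(O)\prec\delta K^{-1/2}+K^{-1}.
\]
\end{lemma}

For a regular precoder, let $\alpha_K^2=\sigma_s^2\|F\|_F^2/N$ and define
\begin{equation}\label{Tk}
T_{s,k}=C_1(\alpha_K)G_{kk},\qquad
T_{g,k}^2=\sigma_s^2|C_1(\alpha_K)|^2\sum_{j\ne k}|G_{kj}|^2+C_2(\alpha_K)^2W_{kk}.
\end{equation}
Let $\tilde y_k=\eta T_{s,k}s_k+\eta T_{g,k}Z+n_k$, where $Z\sim\CN(0,1)$ is independent
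of everything else.

\begin{theorem}[Gaussian model for a fixed channel]\label{th-tv}
Let Assumptions~\ref{a1}--\ref{a3} hold, let $P$ be regular, and let
$\eta\in(0,\Lambda]$ be a measurable function of $W$. Then
\begin{align}
\max_k\,d_{\rm TV}\bigl(\mathrm{Law}(s_k,y_k\mid H),\
\mathrm{Law}(s_k,\tilde y_k\mid H)\bigr)&\prec K^{-1},\label{tv}\\
\max_k\,\Bigl|\SINR_k(H)-
\frac{\sigma_s^2\eta^2|T_{s,k}|^2}{\eta^2T_{g,k}^2+\sigma^2}\Bigr|&\prec K^{-1}.
\label{sinr}
\end{align}
\end{theorem}

Formula \eqref{Tk} is what the Bussgang heuristic predicts when the distortion is treated
as white noise. The theorem says that this prediction holds for all users of the realized
channel, with an error much smaller than $K^{-1/2}$.

\begin{proof}
By a union bound we may fix $k$. Condition on a value of $W$ for which all $d_i\in\Theta$
and the bounds of Definition~\ref{regular} hold. Put
\[
a=\frac{W^{1/2}e_k}{\sqrt{W_{kk}}},\qquad h=Qa,\qquad X=h^{\HH}q(Ps),\qquad
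\xi=a^{\HH}Fs=\sum_jb_js_j,\qquad b_j=\frac{G_{kj}}{\sqrt{W_{kk}}}.
\]
Then $y_k=\eta\sqrt{W_{kk}}\,X+n_k$, $\|b\|\le C$, and $b_j=\tO(K^{-1/2})$ for $j\ne k$.
By Hoeffding's inequality, $\P(|\xi|>\ln N)\le Ce^{-c\ln^2N}$. Define
$\alpha(s)^2=(\|Fs\|^2-|\xi|^2)/N$. Since $0\notin\mathcal S$, the number $\alpha(s)$ lies
in a fixed compact subset of $(0,\infty)$ when $|\xi|\le\ln N$. Fix $x\in\mathcal S$ and
$|t|\le\ln N$. We proceed in four steps.

\textbf{Step 1.} Remove the dependence on $Q$.
The vector $h$ is uniform on the unit sphere, so $\|h\|_\infty\le\ln N/\sqrt N$ with
overwhelming probability. Condition on such an $h$. The restriction of $Q$ to $a^\perp$
is then distributed as $OJ$, where $J:a^\perp\to h^\perp$ is a fixed isometry and $O$ is a
Haar unitary of $h^\perp$. With $L=J(I-aa^{\HH})F$ we have, jointly for all $s$,
\[
Ps=\xi h+OLs,\qquad \|Ls\|=\alpha(s)\sqrt N .
\]
Let $\Phi_s$ be the function of Lemma~\ref{le-slice} with parameters $(t,\xi,\alpha(s))$
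if $s_k=x$ and $|\xi|\le\ln N$, and let $\Phi_s=0$ otherwise. Lemmas~\ref{le-slice}
and~\ref{le-rot}, with $\delta=\tO(N^{-1/2})$, give
\begin{equation}\label{step1}
\E[e^{i\langle t,X\rangle}\mid H,s_k=x]
=\E_x\bigl[\Gamma(t,\xi,\alpha(s))\mathbf 1_{|\xi|\le\ln N}\bigr]+O_\prec(K^{-1}),
\end{equation}
where $\E_x$ averages over $s$ given $s_k=x$.

\textbf{Step 2.} Average over the data.
Let $B=F^{\HH}F$ and $\Xi=(s^{\HH}Bs-\sigma_s^2\tr B)/N$. Then
$\alpha(s)^2-\alpha_K^2=\Xi-|\xi|^2/N$ and $\E_x\Xi^2\le C\|B\|_F^2/N^2=O(1/K)$. For
$|\xi|\le\ln N$, Taylor expansion in $\alpha^2$ gives
\begin{equation}\label{taylor}
\Gamma(t,\xi,\alpha(s))=\Gamma(t,\xi,\alpha_K)
\bigl(1+(i\langle z',\xi\rangle+z'')\,\Xi\bigr)+\tO(\Xi^2+K^{-1}),
\end{equation}
where $z',z''=\tO(1)$ do not depend on $s$. The main term is polynomially bounded in $K$,
so the indicator in \eqref{step1} may be dropped after this substitution.

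For $|z|\le C\ln N$ put $\varphi(z)=\E_xe^{i\langle z,\xi\rangle}$. The odd cumulants of
$s_j$ vanish and $\E s_j^2=0$. Since $\sum_{j\ne k}|b_j|^4=\tO(1/K)$,
\begin{equation}\label{cf}
\varphi(z)=\exp\Bigl(i\langle z,b_kx\rangle
-\tfrac14\sigma_s^2|z|^2\sum_{j\ne k}|b_j|^2\Bigr)+\tO(K^{-1}).
\end{equation}
Let $m_j$, $m_j'$ and $r_j$ be the $\E_x$-means of $s_j$, $s_j^\dagger$ and
$|s_j|^2-\sigma_s^2$ under the complex weight
$e^{i\langle z,b_js_j\rangle}/\E_xe^{i\langle z,b_js_j\rangle}$. By independence,
\begin{equation}\label{tilt}
\E_x[\Xi e^{i\langle z,\xi\rangle}]
=\frac{\varphi(z)}N\Bigl(\sum_{j\ne l}B_{jl}m_j'm_l+\sum_jB_{jj}r_j\Bigr).
\end{equation}
For $j=k$ the three means are bounded and independent of $z$. For $j\ne k$ they are smooth
functions of the small variable $b_j^\dagger z$ which vanish at zero, and $r_j$ is even.
Thus $m_j,m_j'=\tO(|b_j|)$ and $r_j=\tO(|b_j|^2)$, and the same bounds hold for their
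gradients in $z$. Also $\|B\|$, $\|b\|$, $\varphi$ and $\nabla\varphi$ are bounded. Hence
\eqref{tilt} and its gradient in $z$ are $\tO(1/K)$. At $z=C_1(\alpha_K)^\dagger t$, this
shows that the term of \eqref{taylor} linear in $\Xi$ has mean $\tO(1/K)$. Combining
\eqref{step1}--\eqref{cf}, we obtain
\begin{equation}\label{cfX}
\E[e^{i\langle t,X\rangle}\mid H,s_k=x]
=\exp\Bigl(\frac{i\langle t,T_{s,k}x\rangle}{\sqrt{W_{kk}}}
-\frac{T_{g,k}^2|t|^2}{4W_{kk}}\Bigr)+O_\prec(K^{-1}).
\end{equation}

\textbf{Step 3.} Prove \eqref{tv}.
Since $|X|\le C\sqrt N$, both characteristic functions in \eqref{cfX} are
$C\sqrt N$-Lipschitz. A grid of mesh $N^{-2}$ therefore makes \eqref{cfX} simultaneous in
$|t|\le\ln N$. The noise multiplies the characteristic functions of $y_k$ and
$\tilde y_k$ by $e^{-\sigma^2|\cdot|^2/4}$. By Fourier inversion, their densities
$p,\tilde p$ given $(H,s_k=x)$ satisfy $\|p-\tilde p\|_\infty\prec K^{-1}$. The Gaussian
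density $\tilde p$ has bounded mean and variance, so
\[
\int(\tilde p-p)_+\le\pi\ln^2N\,\|p-\tilde p\|_\infty+Ce^{-c\ln^2N}\prec K^{-1}.
\]
Averaging over $x$ gives \eqref{tv}.

\textbf{Step 4.} Prove \eqref{sinr}.
Given only $W$, $s$ and $Ps$, the component of $h$ along $Ps$ has length
$|\xi|/\|Fs\|$. The remaining component is uniform on a sphere of radius at most $1$ in
$(Ps)^\perp$. Since $\|q(Ps)\|\le C\sqrt N$, it follows that
$\P(|X|>C\ln N\mid W)\le Ce^{-c\ln^2N}$. By Markov's inequality, such a bound also holds
given $H$, with overwhelming probability. As $|X|\le C\sqrt N$, truncation at
$|y_k|\le\ln^2N$ changes $\E[s_k^\dagger y_k\mid H]$ and $\E[|y_k|^2\mid H]$ by less than
any power of $1/K$. The same is true for $\tilde y_k$. By \eqref{tv}, these moments of
$y_k$ and $\tilde y_k$ agree up to $O_\prec(1/K)$. Both denominators in \eqref{sinr} are
at least $\sigma^2$, and the claim follows.
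\end{proof}

\begin{remark}
The exponent in \eqref{tv} is optimal in general. Take ZF, PSK and the one-bit quantizer,
which is invariant under positive scaling. Let $Z\sim\CN(0,I_N)$. For $u$ uniform on the
unit sphere, $\E[u^{\HH}q(u)]=NC_1(1)/\E\|Z\|$. Since $G=I$, the decomposition in Step~4
and Jensen's inequality give
\[
\frac{\E[\rho_k\mid W]}{\eta T_{s,k}}
=\frac{N\alpha_K}{\E\|Z\|}\,\E_s\frac1{\|Fs\|}
\ge\frac{\sqrt N}{\E\|Z\|}=1+\frac{1+o(1)}{8N}.
\]
A bound $O_\prec(K^{-r})$ with $r>1$ in \eqref{tv} would give
$\rho_k-\eta T_{s,k}\prec K^{-r}$ by Step~4, which is a contradiction.
\end{remark}

\section{Quantifying the error of the worst user}

We treat the two metrics together. For $a\in\CC$ and $v>0$, let the triple
$(\M_k,\overline\M,\M(a,v))$ be either
\[
\bigl(\SEP_k(H),\ \overline{\SEP},\ \P(\dec(as_1+\sqrt vZ)\ne s_1)\bigr)
\quad\text{or}\quad
\bigl(-\SINR_k(H),\ -\overline{\SINR},\ -\sigma_s^2|a|^2/v\bigr).
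\]
In both cases $\M$ is smooth, and larger values are worse. When $\overline T_s\ne0$,
define
\[
g(x)=\frac{xf(x)}{\E[df(d)]},\qquad
\kappa=\frac{C_2(\bar\alpha)^2}{|\overline T_s|^2}>0,\qquad
\bar v=\frac{\sigma_s^2}{\overline{\SINR}},
\]
so that $\overline\M=\M(1,\bar v)$. Let $\M_a$ and $\M_v$ be the derivatives of $\M$ at
$(1,\bar v)$ with respect to real $a$ and $v$. Put
\begin{equation}\label{psi}
\psi(x)=\M_a\,g(x)+\M_v\bigl(\sigma_s^2(g(x)-1)^2+\kappa x^2\bigr),\qquad
\varsigma=\sqrt{\var[\psi(d)]}.
\end{equation}

\begin{lemma}\label{le-lin}
Let Assumptions~\ref{a1}--\ref{a3} hold, let $f\in B_\Lambda$ and $\eta\in(0,\Lambda]$ be
measurable functions of $W$, and let $P=P_f$. Fix $c_0>0$. On the event
$\eta|\overline T_s|\ge c_0$ we have $\M_a<0<\M_v$ and
\begin{equation}\label{linear}
\max_k|\M_k-\overline\M-\Delta_k(\psi)|\prec K^{-1}.
\end{equation}
If $f$ is a rational function on $\Theta_0$, then $\varsigma>0$.
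\end{lemma}

\begin{proof}
By Theorem~\ref{th-tv}, $\M_k=\M(a_k,v_k)+O_\prec(1/K)$, where
\[
a_k=\frac{T_{s,k}}{\overline T_s},\qquad
v_k=\frac{\eta^2T_{g,k}^2+\sigma^2}{\eta^2|\overline T_s|^2}.
\]
Here $G=\E[df(d)]\,g(W^{1/2})$, and
$\sum_{j\ne k}|g(W^{1/2})_{kj}|^2=\mu_k((g-1)^2)-(\mu_k(g)-1)^2$. By
Lemma~\ref{le-spec}, $\alpha_K-\bar\alpha\prec1/K$ and
\[
a_k=1+\Delta_k(g)+O_\prec(K^{-1}),\qquad
v_k=\bar v+\Delta_k\bigl(\sigma_s^2(g-1)^2+\kappa x^2\bigr)+O_\prec(K^{-1}).
\]
Both $\Delta_k$ terms are $O_\prec(K^{-1/2})$, so Taylor expansion gives \eqref{linear}.

The signs are clear for the SINR. For the SEP, each decision region is convex and contains
its symbol in its interior. In polar coordinates about the symbol, the error probability
at $a=1$ is an average of $e^{-r(\theta)^2/v}$, where $r(\theta)\in(0,\infty]$ is the
distance to the boundary in direction $\theta$. Hence $\M_v>0$. Next differentiate the
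probability of a correct decision in $a$, and apply the divergence theorem. On the common
edge of the regions of $x,x'\in\mathcal S$, the Gaussian densities centered at $x$ and $x'$
coincide. This edge contributes $|x-x'|/|\mathcal S|$ times the integral of that density
along it. Hence $\M_a<0$.

Finally, suppose $\varsigma=0$. Completing the square in \eqref{psi} gives
$\sigma_s^2(g(x)-g_0)^2=R-\kappa x^2$ on $\Theta_0$, for constants $g_0$ and $R>0$. The
right side has simple zeros, so it is not the square of a rational function.
\end{proof}

The next lemma describes the largest diagonal entry of a randomly rotated matrix. Let
\[
b_K=\sqrt{2\ln K}-\frac{\ln\ln K+\ln4\pi}{2\sqrt{2\ln K}} .
\]

\begin{lemma}\label{le-max}
Let $\lambda_1,\dots,\lambda_K$ be real and bounded uniformly in $K$, with
$\sum_i\lambda_i=0$ and $\sum_i\lambda_i^2=K$. Put
$Y_k=\sqrt K\sum_i\lambda_i|U_{ki}|^2$. Then for each $x\in\R$,
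\[
\P\bigl(\max_kY_k\le b_K+x/\sqrt{2\ln K}\bigr)\to\exp(-e^{-x}).
\]
\end{lemma}

\begin{proof}
Fix $m$, and let $Z$ be a $K\times m$ standard complex Gaussian matrix. The columns of
$Z(Z^{\HH}Z)^{-1/2}$ have the law of $m$ rows of $U$. By Bernstein's inequality,
$Z^{\HH}Z/K=I+O_\prec(K^{-1/2})$ and $K^{-1/2}Z^{\HH}\diag(\lambda)Z=O_\prec(1)$. Under
this coupling, for $k\le m$,
\[
Y_k=Y_k'+O_\prec(K^{-1/2}),\qquad Y_k'=K^{-1/2}\sum_i\lambda_i(|Z_{ik}|^2-1),
\]
and the $Y'_k$ are independent. For $1\le u\le\ln K$ we have
$\ln\E e^{uY_1'}=u^2/2+\tO(K^{-1/2})$. Let $\E_u$ denote expectation after tilting by
$e^{uY_1'}$. The summands remain independent after tilting. By the Berry--Esseen theorem,
$Y_1'-u$ is then within $\tO(K^{-1/2})$ of $\mathcal N(0,1)$ in Kolmogorov distance.
Therefore
\[
\P(Y_1'>u)=e^{-u^2/2+o(1)}\,\E_u[e^{-u(Y_1'-u)}\mathbf 1_{Y_1'>u}]
=(1+o(1))\,\P(\mathcal N(0,1)>u),
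\]
because the Gaussian value of the middle expectation has order $1/u$. At
$u=b_K+x/\sqrt{2\ln K}+O(K^{-1/4})$ the right side is $(1+o(1))e^{-x}/K$. By
exchangeability, the number of $k$ with $Y_k>b_K+x/\sqrt{2\ln K}$ has $m$-th factorial
moment tending to $e^{-mx}$. It thus converges in law to a Poisson variable with mean
$e^{-x}$.
\end{proof}

\begin{theorem}[Exact error of the worst user]\label{th-gumbel}
Let Assumptions~\ref{a1}--\ref{a3} hold. Fix $f\in B_\Lambda$ and $\eta\in(0,\Lambda]$
with $\overline T_s\ne0$, and let $P=P_f$. Choose either metric and suppose that
$\varsigma>0$, as is the case for every rational $f$. Then for each $x\in\R$,
\begin{equation}\label{gumbel}
\P\Bigl(\max_k\M_k\le\overline\M+\frac{\varsigma}{\sqrt K}
\Bigl(b_K+\frac x{\sqrt{2\ln K}}\Bigr)\Bigr)\to\exp(-e^{-x}).
\end{equation}
Both $\max_k(\M_k-\overline\M)$ and $\max_k|\M_k-\overline\M|$, divided by
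$\sqrt{2\ln K/K}$, converge to $\varsigma$ in probability.
\end{theorem}

\begin{proof}
Let $\varsigma_K^2=\bar\mu(\psi^2)-\bar\mu(\psi)^2$. By \eqref{lin},
$\varsigma_K-\varsigma\prec1/K$. Condition on $(d_i)$ and apply Lemma~\ref{le-max} with
$\lambda_i=(\psi(d_i)-\bar\mu(\psi))/\varsigma_K$. Then
$\Delta_k(\psi)=\varsigma_KY_k/\sqrt K$. The error in \eqref{linear} is
$o(1/\sqrt{K\ln K})$ with overwhelming probability, so \eqref{gumbel} follows. The same
argument applied to $-\psi$ controls the minimum.
\end{proof}

\begin{remark}
For ZF we have $g=1$, and the theorem gives, in probability,
\[
\frac{\min_k\SINR_k(H)}{\overline{\SINR}}
=1-(1+o(1))\,\frac{\eta^2C_2(\bar\alpha)^2}{\eta^2C_2(\bar\alpha)^2+\sigma^2}
\sqrt{\frac{2\ln K}{N}} .
\]
Here the loss is due entirely to quantization. It falls on the users with the
\emph{strongest} channels, since they collect the most distortion. For any fixed $f$ we
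have $\E\Delta_k(\psi)=0$, so this effect cancels in the channel-averaged SEP of a given
user.
\end{remark}

We next construct a precoder which avoids the loss. It rescales the columns of $P_f$ by
factors $1+O_\prec(K^{-1/2})$.

\begin{theorem}[Power loading]\label{th-load}
Let Assumptions~\ref{a1}--\ref{a3} hold, fix $f\in B_\Lambda$ and $\eta\in(0,\Lambda]$
with $\overline T_s\ne0$, and choose either metric. Keep $\eta$, $\beta$ and
$\overline\M$ as for $P_f$, but transmit with
\[
P=P_f\diag(1+\delta_1,\dots,1+\delta_K),\qquad\delta_k=-\Delta_k(\psi)/\M_a .
\]
Then $\max_k|\M_k-\overline\M|\prec K^{-1}$.
\end{theorem}

\begin{proof}
By \eqref{entries}, $\delta_k\prec K^{-1/2}$ and $P$ is regular. We compare its
parameters \eqref{Tk} with those of $P_f$, and write $G=HP_f$. Since $\sum_k\delta_k=0$,
the change in $\|F\|_F^2$ is
\[
2\sum_k\delta_k\Delta_k(f^2)+\sum_k\delta_k^2\mu_k(f^2)\prec1 .
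\]
So $\alpha_K$ changes by $O_\prec(1/K)$, and $a_k$ changes by $\delta_k+O_\prec(1/K)$. We
claim that
\begin{equation}\label{avg}
\sum_{j\ne k}|G_{kj}|^2\Delta_j(\psi)\prec K^{-1}.
\end{equation}
Given this, $v_k$ changes by $O_\prec(1/K)$. The expansion in Lemma~\ref{le-lin} then
gives $\M_k-\overline\M=\Delta_k(\psi)+\M_a\delta_k+O_\prec(1/K)=O_\prec(1/K)$.

The sum in \eqref{avg} is $\tr(A\Psi)$, where $A=\diag(|G_{kj}|^2\mathbf 1_{j\ne k})$ and
$\Psi=\psi(W^{1/2})-\bar\mu(\psi)I$. Note that $\|A\|\prec K^{-1}$,
$\|A\|_F\prec K^{-1/2}$, $\|\Psi\|\le C$ and $\tr\Psi=0$. Conjugating $W$ by a unitary
$O$ which fixes $e_k$ preserves its law and sends $Ge_k$ to $OGe_k$. Hence the law of $W$
given $Ge_k$ is invariant under the unitaries which fix both $e_k$ and $Ge_k$. Let $O$ be
Haar distributed on this group, conditionally on $W$. As $A$ depends only on $Ge_k$, the
variable $\tr(A\Psi)$ has the same law as $\tr(AO\Psi O^{\HH})$. If $\Pi$ projects onto the
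span of $e_k$ and $Ge_k$, then
\[
\E_O[O\Psi O^{\HH}]=\Pi\Psi\Pi-\frac{\tr(\Pi\Psi)}{K-\operatorname{rank}\Pi}(I-\Pi).
\]
This matrix has bounded trace norm, so $\E_O\tr(AO\Psi O^{\HH})\prec1/K$. The Lipschitz
constant in $O$ is at most $2\|A\|_F\|\Psi\|\prec K^{-1/2}$. Proposition~\ref{pr-conc} now
yields \eqref{avg}.
\end{proof}

The next example satisfies the assumptions of \cite{ZX} on $q$, $f$ and $\mathcal S$, but
not Assumption~\ref{a3}.

\begin{proposition}\label{pr-offset}
Let Assumption~\ref{a1} hold with $\mathcal S=\{\pm1\pm i\}$. Use ZF, a fixed $\eta>0$,
and the on--off quantizer
$q(z)=\mathbf 1_{\mathrm{Re}\,z>0}+i\mathbf 1_{\mathrm{Im}\,z>0}$. Then
$\overline{\SEP}\to0$ as $\gamma\to\infty$. Nevertheless, for all $\gamma>1$ and
$\epsilon>0$,
\[
\P\bigl(\max_k\SEP_k(H)\ge\tfrac34-\epsilon\bigr)\to1\qquad\text{as }K\to\infty .
\]
\end{proposition}

\begin{proof}
Here $\alpha C_1(\alpha)$ and $C_2(\alpha)$ are positive constants, and
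$\bar\alpha^2=\sigma_s^2/(\gamma-1)$. Thus $\overline{\SINR}$ is proportional to
$\gamma-1$, which proves the first claim.

Write $q=q_0+(1+i)/2$. The quantizer $q_0$ satisfies Assumption~\ref{a3} and has the same
$C_1$, hence the same $\beta$. Given $H$, the signal $\beta y_k$ is the corresponding
signal for $q_0$, shifted by $z_k=\frac12\beta\eta(1+i)\sum_jH_{kj}$. The $z_k$ are
independent circular Gaussians of fixed positive variance. For each $R$, with probability
tending to one, some $z_k$ has real and imaginary parts larger than $R$. By
Theorem~\ref{th-tv} for $q_0$, the unshifted signals are simultaneously close in total
variation to Gaussian models with bounded parameters. For large $R$, this user therefore
decides $1+i$ with conditional probability at least $1-\epsilon$.
\end{proof}

\section{Quantification of the impact on SINR maximization}

The asymptotic design problem of \cite{WLS,ZX} is
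\[
(P)\qquad \mathbb V=\sup_{f,\ \eta>0}\ \overline{\SINR}(f,\eta)
\quad\text{subject to}\quad \eta^2\,\E|q(\bar\alpha Z)|^2\le P_T .
\]
Let $\mathcal F$ be the set of $(f,\eta)\in B_\Lambda\times(0,\Lambda]$ satisfying this
constraint. We use this constraint at finite size as well. For one-bit and other
constant-envelope quantizers, it is exactly the constraint on the transmit power per
antenna.

\begin{assumption}\label{a4}
We have $\mathbb V>0$, and $\mathcal F$ contains an optimal solution $(f_*,\eta_*)$ of
$(P)$.
\end{assumption}

We recall the solution of $(P)$ from \cite{WLS}, since we need to describe all optimal
solutions. Put $\kappa_0(\alpha)=C_2(\alpha)^2/|\alpha C_1(\alpha)|^2$. For a feasible pair
with $\overline T_s\neq0$,
\[
\frac{\overline{\SINR}}{1+\overline{\SINR}}
=\frac{\E[df(d)]^2}{\E[(d^2+\rho)f(d)^2]}\le\E\frac{d^2}{d^2+\rho},
\]
by the Cauchy--Schwarz inequality, where
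\[
\rho:=\frac{C_2(\bar\alpha)^2+\sigma^2/\eta^2}{\gamma|\bar\alpha C_1(\bar\alpha)|^2}
\ge\frac{\kappa_0(\bar\alpha)+(1+\kappa_0(\bar\alpha))\sigma^2/P_T}{\gamma}.
\]
The last inequality is an equality at full power, and rescaling $f$ changes $\bar\alpha$
freely. Hence every optimal solution in $\mathcal F$ has
$\kappa_0(\bar\alpha)=\kappa_*:=\min_\alpha\kappa_0(\alpha)$ and
$\rho=\rho_*:=(\kappa_*+(1+\kappa_*)\sigma^2/P_T)/\gamma$, and $f$ is proportional to
$x/(x^2+\rho_*)$ on $\Theta_0$. Conversely, Assumption~\ref{a4} holds for large $\Lambda$
whenever $\kappa_0$ attains a finite minimum. For the constant-envelope quantizers of
\cite{WLS}, $\kappa_0$ is constant.

Since $\kappa=\kappa_0(\bar\alpha)\sigma_s^2\E[f(d)^2]/(\gamma\E[df(d)]^2)$, all optimal
solutions in $\mathcal F$ have the same $\kappa$, $\bar v$ and $g|_{\Theta_0}$. They thus
share the function \eqref{psi} for the SINR on $\Theta_0$. Let $\psi_*$ be this function
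for $(f_*,\eta_*)$. Substituting $\M_a=-2\mathbb V$ and $\M_v=\mathbb V^2/\sigma_s^2$, we
find that the standard deviation of $\psi_*(d)$ is
\begin{equation}\label{star}
\varsigma_*=(1+\mathbb V)^2\,\var\Bigl[\frac{\rho_*^2}{(d^2+\rho_*)^2}+\theta_*d^2\Bigr]^{1/2},
\qquad \theta_*=\frac{\kappa_*}{\gamma}\,\E\frac{d^2}{(d^2+\rho_*)^2}.
\end{equation}
It is positive by Lemma~\ref{le-lin}.

To allow $f$ to depend on the channel, we need a uniform estimate.

\begin{lemma}\label{le-chain}
Let Assumption~\ref{a1} hold and fix $C_0$. There is $C$ such that for each
$\delta\in(0,1)$, with probability tending to one,
\[
\max_k|\Delta_k(\varphi)|\le C\sqrt{\delta\ln K/K}
\]
for all $\varphi$ with $\Lip(\varphi)\le C_0$ and $\sup_{\Theta_0}|\varphi|\le\delta$.
\end{lemma}

\begin{proof}
Condition on $(d_i)$. By Lemma~\ref{le-spec} we may suppose that
$[d_1,d_K]\subset\Theta$ and that every such $\varphi$ is bounded by $2\delta$ on
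$[d_1,d_K]$. Divide this interval into $2^l$ equal pieces. If $\chi$ is a $\pm1$-valued
step function on this partition, then $\Delta_k(\chi)$ is centered and $2$-Lipschitz in
$U$. Apply Proposition~\ref{pr-conc} and a union bound over $k$, over $l\ge1$, and over
the $2^{2^l}$ choices of $\chi$. With probability tending to one, all these variables
satisfy $|\Delta_k(\chi)|\le C\sqrt{2^l\ln K/K}$. By convexity, the bound extends to step
functions with values in $[-1,1]$.

Let $\varphi_l$ be the step function agreeing with $\varphi$ at the midpoints of the
pieces. Then $\Delta_k(\varphi_0)=0$ and
$\|\varphi_l-\varphi_{l-1}\|_\infty\le C\min\{\delta,2^{-l}\}$. The claim follows from
$\sum_l2^{l/2}\min\{\delta,2^{-l}\}\le C\sqrt\delta$.
\end{proof}

\begin{theorem}[Lower bound for adaptive precoding functions]\label{th-maxmin}
Let Assumptions~\ref{a1}--\ref{a3} and~\ref{a4} hold. For each $K$, let
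$(f,\eta)\in\mathcal F$ be any measurable function of $HH^{\HH}$, and let $P=P_f$. Then
for every $\epsilon>0$,
\[
\P\Bigl(\min_k\SINR_k(H)\le\mathbb V-(\varsigma_*-\epsilon)\sqrt{\frac{2\ln K}{K}}\Bigr)\to1 .
\]
The constant $\varsigma_*>0$ in \eqref{star} is attained by $(f_*,\eta_*)$. In contrast,
the power-loaded version of $P_{f_*}$ achieves
$\min_k\SINR_k(H)=\mathbb V+O_\prec(K^{-1})$.
\end{theorem}

\begin{proof}
By the Arzel\`a--Ascoli theorem, $\mathcal F$ becomes compact when the points with
$\eta=0$ are added, and $\overline{\SINR}$ is continuous on this set. Where
$\overline{\SINR}\ge\mathbb V/2$, the quantity $\eta|\overline T_s|$ is bounded below, the
function $\psi$ depends continuously on $(f,\eta)$ in the uniform norm, and $\Lip(\psi)$
is bounded. All optimal solutions have $\psi=\psi_*$ on $\Theta_0$. Hence for each
$\delta\in(0,1)$ there is $r\in(0,\mathbb V/2)$ such that
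\[
\overline{\SINR}(f,\eta)\ge\mathbb V-r\quad\Longrightarrow\quad
\sup_{\Theta_0}|\psi-\psi_*|\le\delta .
\]

Suppose first that the chosen pair has $\overline{\SINR}(f,\eta)<\mathbb V-r$. By
\eqref{sinr} and Lemma~\ref{le-spec},
$\SINR_k(H)=\overline{\SINR}(f,\eta)+O_\prec(K^{-1/2})$, which suffices. Otherwise,
Lemmas~\ref{le-lin} and~\ref{le-chain} show that, outside an event of vanishing
probability,
\[
\min_k\SINR_k(H)\le\mathbb V-\max_k\Delta_k(\psi_*)+C\sqrt{\delta\ln K/K}+K^{-3/4},
\]
with $C$ independent of $\delta$. By the proof of Theorem~\ref{th-gumbel},
$\max_k\Delta_k(\psi_*)/\sqrt{2\ln K/K}\to\varsigma_*$ in probability. Taking $\delta$
small proves the bound. The last two claims follow from Theorems~\ref{th-gumbel}
and~\ref{th-load}.
\end{proof}

\section{Concluding remarks}

Under our assumptions, the asymptotic estimators of \cite{WLS,ZX} are valid for all users
of a typical channel. For the standard precoders, their uniform error has exact order
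$\sqrt{\ln K/K}$. The Gaussian approximation itself is accurate to $K^{-1+\epsilon}$; the
larger error comes from using the same two parameters for every user. Tuning $f$ does not
remove the resulting SINR loss, whereas one gain per user does.

The results have some limitations. They require positive noise power and exclude BPSK.
Theorem~\ref{th-maxmin} allows $f$ to depend on $HH^{\HH}$, but not on the right singular
vectors of $H$. We have not determined whether the factor $K^\epsilon$ in
Theorems~\ref{th-tv} and~\ref{th-load} can be replaced by a power of $\ln K$.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{le-slice}}

We view the sphere as a Gaussian vector conditioned on three real statistics, and use a
smoothed form of Bartlett's formula for conditional characteristic functions \cite{Bar}.
Let $Z\sim\CN(0,I_N)$ and
\[
A=(A_1,A_2)=\bigl(h^{\HH}Z,\ (\|Z\|^2-N)/\sqrt N\bigr)\in\CC\times\R .
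\]
Then $Z=A_1h+\varrho u$, where $\varrho^2=N+\sqrt NA_2-|A_1|^2$, and $u$ is uniform on the
unit sphere of $h^\perp$ and independent of $A$. Identify $\CC^N$ with $\R^{2N}$. Let $Y$
be one of the following polynomials:
\begin{itemize}
\item $Y=1$;
\item $Y(x)=\ell^{\mathsf T}x$, where $\ell$ is a real unit vector orthogonal to $h$ and
$ih$;
\item $Y(x)=x^{\mathsf T}Bx$, where $B$ is real symmetric, $\|B\|_F=1$, $\tr B=0$, and $B$
annihilates $h$ and $ih$.
\end{itemize}
Up to scaling, the last two cases give all real spherical harmonics of degrees $1$ and
$2$ on $h^\perp$, and $\E Y(\sqrt Nu)^2\ge\E Y(Z)^2=1/2$. It therefore suffices to show
that $\E[Y(\sqrt Nu)\Phi(u)]$ equals $\Gamma(t,\xi,\alpha)+\tO(1/N)$ in the first case and
is $\tO(N^{-1/2})$ in the others.

\textbf{Step 1.} Smooth the conditioning.
Let $w$ be the density of $\mathcal N(0,\tau^2I_3)$ with $\tau=N^{-10}$, and put
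\[
J(Y)=\E\bigl[w(A)\,Y(Z)\,e^{i\langle t,h^{\HH}q(\xi h+\alpha Z)\rangle}\bigr].
\]
The event $|A|>N^{-9}$ contributes $O(e^{-N})$. On its complement,
$\|Z-\sqrt Nu\|\le3N^{-9}$. The function $q$ is locally constant away from the lines in
Assumption~\ref{a2}. So $q(\xi h+\alpha Z)=q(\xi h+\alpha\sqrt Nu)$, unless some
coordinate of $\xi h+\alpha\sqrt Nu$ is within $3\alpha N^{-9}$ of one of these lines.
Since $|h_j|^2\le1/2$, each real projection of $\sqrt Nu_j$ has a bounded density. The
exceptional event thus has probability $O(N^{-8})$, and it is independent of $A$. As $Y$
and $\nabla Y$ are $O(N)$ on the ball of radius $2\sqrt N$,
\begin{equation}\label{J1}
J(Y)=\E w(A)\,\bigl(\E[Y(\sqrt Nu)\Phi(u)]+O(N^{-7})\bigr)+O(e^{-N}).
\end{equation}

For $p=(m,a,b,r)\in\CC^3\times\R$ and $z\in\CC$ define
\[
E_p(z)=\exp\bigl(i\langle a,q(m+\alpha z)\rangle+i\langle b,z\rangle+ir(|z|^2-1)\bigr),
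\qquad\chi(p)=\E E_p(Z_1).
\]
Write $\theta=(\omega,\nu)\in\CC\times\R$ and
$p_j=(\xi h_j,\,th_j,\,\omega h_j,\,\nu/\sqrt N)$. Fourier inversion of $w$ gives
\begin{equation}\label{J2}
J(Y)=(2\pi)^{-3}\int e^{-\tau^2|\theta|^2/2}\,
\E\Bigl[Y(Z)\prod_jE_{p_j}(Z_j)\Bigr]\,d\theta .
\end{equation}

\textbf{Step 2.} Discard the region $|\theta|>\ln^3N$.
The standard deviation of $E_p(Z_1)$ is $(1-|\chi(p)|^2)^{1/2}$. For $a=0$,
\[
|\chi(p)|^2=\frac1{1+r^2}\exp\Bigl(-\frac{|b|^2}{2(1+r^2)}\Bigr).
\]
Since $q$ is bounded, the triangle inequality for standard deviations gives, for all $p$,
\[
(1-|\chi(p)|^2)^{1/2}\ge c\min\{|(b,r)|,1\}-C|a| .
\]
At least $N/(2\ln^2N)$ indices satisfy $|h_j|^2\ge1/(2N)$. For these indices, $p_j$ has
$|(b,r)|\ge\ln^3N/\sqrt{2N}$ and $|a|\le\ln^2N/\sqrt N$. Hence
$|\chi(p_j)|\le\exp(-c\ln^6N/N)$. Each of the $O(N^2)$ monomials of $Y$ involves at most
two indices, so the expectation in \eqref{J2} is $O(N^2e^{-c\ln^4N})$. The Gaussian factor
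has integral $O(\tau^{-3})$. This region therefore contributes less than any power of
$1/N$.

\textbf{Step 3.} Treat $Y=1$.
For $|\theta|\le\ln^3N$ we have $p_j=\tO(N^{-1/2})$. The substitution
$z\mapsto z-m/\alpha$ moves $m$ out of $q$. It shows that $\ln\chi$ is smooth near $0$,
with derivatives bounded uniformly in $\alpha$. Since $q$ is odd,
\begin{equation}\label{even}
\chi(-m,-a,-b,r)=\chi(m,a,b,r).
\end{equation}
By the same substitution and \eqref{sym},
$\E q(m+\alpha Z_1)=C_1m+O(|m|^3)$, where $C_j=C_j(\alpha)$. Also by \eqref{sym}, the
variable $q(\alpha Z_1)-\alpha C_1Z_1$ has real covariance matrix $\frac12C_2^2I_2$, and it
is uncorrelated with $Z_1$, $Z_1^\dagger$ and $|Z_1|^2$. Therefore
\begin{equation}\label{logchi}
\ln\chi(p)=i\langle a,C_1m\rangle-\tfrac14C_2^2|a|^2
-\tfrac14|b+\alpha C_1^\dagger a|^2-\tfrac12r^2+P_3(p)+O(|p|^4),
\end{equation}
where $P_3$ is a homogeneous cubic. By \eqref{even}, $P_3$ is odd in $r$. Summing over $j$
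and using $\sum_jP_3(p_j)=\tO(N^{-1/2})$, we obtain
\[
\prod_j\chi(p_j)=\Gamma(t,\xi,\alpha)\,
e^{-|\omega+\alpha C_1^\dagger t|^2/4-\nu^2/2}
\Bigl(1+\sum_jP_3(p_j)+\tO(N^{-1})\Bigr).
\]
The cubic term is odd in $\nu$ and integrates to zero. Thus
$J(1)=c_*\Gamma(t,\xi,\alpha)+\tO(1/N)$ for an absolute constant $c_*>0$. The case $t=0$
gives $\E w(A)=c_*+\tO(1/N)$. The first claim now follows from \eqref{J1}.

\textbf{Step 4.} Treat degrees $1$ and $2$.
For $|\theta|\le\ln^3N$, let $\zeta_j$ and $\Sigma_j$ be the mean and covariance of
$Z_j\in\R^2$ under the complex weight $E_{p_j}/\chi(p_j)$. Thus
$\zeta_j=-i\nabla_b\ln\chi(p_j)$ and $\Sigma_j=-\nabla_b^2\ln\chi(p_j)$. The expectation in
\eqref{J2} equals $\prod_j\chi(p_j)$ times
\[
\ell^{\mathsf T}\zeta\qquad\text{or}\qquad
\zeta^{\mathsf T}B\zeta+\sum_j\tr(B_{jj}\Sigma_j),
\]
where the $B_{jj}$ are the diagonal $2\times2$ blocks of $B$.

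By the differentiated form of \eqref{logchi}, $\zeta$ is $i/2$ times the real vector
representing $(\omega+\alpha C_1^\dagger t)h$, plus a vector with entries $\tO(1/N)$. Both
$\ell^{\mathsf T}$ and $B$ annihilate the first part. Hence
$\ell^{\mathsf T}\zeta=\tO(N^{-1/2})$ and $\zeta^{\mathsf T}B\zeta=\tO(1/N)$.

By \eqref{even}, $-\nabla_b^2\ln\chi$ is even in $(m,a,b)$. At $m=a=b=0$ it equals
$I_2/(2(1-ir))$. So $\Sigma_j=I_2/(2(1-i\nu/\sqrt N))+\tO(1/N)$, and the leading term does
not depend on $j$. Since $\tr B=0$ and $\sum_j\|B_{jj}\|_F\le\sqrt N$, the sum of traces
is $\tO(N^{-1/2})$. Integration over $|\theta|\le\ln^3N$ gives $J(Y)=\tO(N^{-1/2})$, and
\eqref{J1} completes the proof.\qed

\subsection{Proof of Lemma~\ref{le-rot}}

We use hypercontractivity for low degrees and the decay of zonal functions for high
degrees. Klartag and Regev \cite{KR} used a splitting of this kind to study restrictions
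of functions to random subspheres.

Put $n=N-1$. We recall some standard facts \cite{Fol}, \cite[Chapter~12]{Rud}. The space
$L^2$ of the unit sphere of $\CC^n$ is the orthogonal sum of the spaces
$\mathcal H_{a,b}$ of harmonic polynomials homogeneous of degree $a$ in $z$ and degree $b$
in $z^\dagger$. These are pairwise inequivalent irreducible representations of
$\mathcal U(n)$, of dimensions
\[
D_{a,b}=\frac{a+b+n-1}{n-1}\binom{a+n-2}{a}\binom{b+n-2}{b}.
\]
In particular $D_{a,b}\ge c_\ell n^\ell$ whenever $a+b\ge\ell$. For an orthonormal basis
$(Y_m)$ of $\mathcal H_{a,b}$, the zonal function $R_{a,b}$ is defined by
\[
R_{a,b}(w'^{\HH}w)=D_{a,b}^{-1}\sum_mY_m(w)Y_m(w')^\dagger,
\]
and $|R_{a,b}|\le R_{a,b}(1)=1$.

Write $w_s=Ls/\|Ls\|$. Throughout this proof, expectations over $s$ are restricted to the
event $\|Ls\|^2\ge K/C_0$. Let $\Phi_s^{a,b}$ be the component of $\Phi_s$ in
$\mathcal H_{a,b}$, and let $S_{a,b}(O)=\E_s\Phi_s^{a,b}(Ow_s)$. By Schur orthogonality,
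$S=\sum S_{a,b}$ is an orthogonal decomposition in $L^2(\mathcal U(n))$,
$S_{0,0}=\E S$, and
\begin{equation}\label{schur}
\|S_{a,b}\|_2^2=\E_{s,s'}\bigl[(\Phi_s^{a,b},\Phi_{s'}^{a,b})_{L^2}\,
R_{a,b}(w_{s'}^{\HH}w_s)\bigr],
\end{equation}
where $s'$ is an independent copy of $s$.

\textbf{Step 1.} Bound the second moment in a fixed degree $\ell=a+b\ge1$.
Write $\Phi_s^{a,b}=\sum_lc_l(s)Y_l$. Then \eqref{schur} equals
$D_{a,b}^{-1}\sum_{l,m}|\E_s[c_l(s)Y_m(w_s)]|^2$. By duality in $m$ and the
Cauchy--Schwarz inequality,
\begin{equation}\label{bessel}
\|S_{a,b}\|_2^2\le D_{a,b}^{-1}\ \E_s\|\Phi_s^{a,b}\|_2^2\
\sup_{Y\in\mathcal H_{a,b},\ \|Y\|_2=1}\E_s|Y(w_s)|^2 .
\end{equation}
Such a polynomial $Y$ has a coefficient tensor $T$ which is symmetric in each of its two
groups of indices and is traceless. For $Z\sim\CN(0,I_n)$, Wick's formula and polar
coordinates give
\[
a!\,b!\,\|T\|_F^2=\E|Y(Z)|^2=n(n+1)\cdots(n+\ell-1).
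\]
Hence $Y(Ls)$, as a polynomial in $s$ and $s^\dagger$, has a coefficient tensor $T'$ with
$\|T'\|_F^2\le C_\ell K^\ell$.

Split the sum defining $Y(Ls)$ according to which indices coincide. A pattern has at most
$\lfloor\ell/2\rfloor$ repeated indices. Fix their values; the corresponding factors are
bounded. The remaining sum is over distinct indices, and monomials with different index
sets are orthogonal because $\E s_j=0$. Its $L^2$ norm is therefore at most $C_\ell$ times
the Euclidean norm of its coefficients. Summing over the repeated indices with the
Cauchy--Schwarz inequality gives
$\E|Y(Ls)|^2\le C_\ell K^{\lfloor\ell/2\rfloor}\|T'\|_F^2$. Since
$Y(w_s)=Y(Ls)/\|Ls\|^\ell$, the supremum in \eqref{bessel} is at most
$C_\ell K^{\lfloor\ell/2\rfloor}$. Consequently
\begin{equation}\label{low}
\|S_{a,b}\|_2^2\le C_\ell K^{-\lceil\ell/2\rceil}\,\E_s\|\Phi_s^{a,b}\|_2^2
\le C_\ell(\delta^2K^{-1}+K^{-2}).
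\end{equation}

\textbf{Step 2.} Pass to higher moments.
The function $S_{a,b}$ is a linear combination of matrix coefficients of the
representation with highest weight $(a,0,\dots,0,-b)$, or of its dual. It is thus an
eigenfunction of the positive Laplacian of $\mathcal U(n)$ in the Frobenius metric, with
Casimir eigenvalue $a^2+b^2+(a+b)(n-1)\le C_\ell n$. By Proposition~\ref{pr-conc} and
Gross's theorem \cite{Gro}, for $p\ge2$ the heat semigroup at time $C\ln(p-1)/n$ is a
contraction from $L^2$ to $L^p$. Hence $\|S_{a,b}\|_p\le C_{\ell,p}\|S_{a,b}\|_2$. By
\eqref{low} and Markov's inequality,
\begin{equation}\label{lowp}
S_{a,b}\prec\delta K^{-1/2}+K^{-1}\qquad\text{for each fixed }(a,b)\ne(0,0).
\end{equation}

\textbf{Step 3.} Show that, uniformly in $a$ and $b$, for large $n$,
\begin{equation}\label{zonal}
|R_{a,b}(z)|^4\le C/D_{a,b}\qquad\text{for }|z|\le n^{-1/4}.
\end{equation}
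Fix a unit vector $x$, and let $w,w'$ be independent and uniform among the unit vectors
with $x^{\HH}w=x^{\HH}w'=z$. By Schur's lemma, $\E Y_m(w)=R_{a,b}(z)Y_m(x)$. This gives the
classical product formula
\[
|R_{a,b}(z)|^2=\E R_{a,b}(\zeta),\qquad\zeta=w'^{\HH}w=r+(1-r)V,\qquad r=|z|^2 .
\]
Here $V$ has density $p_{n-1}$, where $p_n(v)=\frac{n-1}\pi(1-|v|^2)^{n-2}$ is the density
of one coordinate of a uniform unit vector in $\CC^n$. Since
$\int|R_{a,b}|^2p_n=1/D_{a,b}$, the Cauchy--Schwarz inequality gives
\[
|R_{a,b}(z)|^4\le\frac1{D_{a,b}}\,\E\,\frac{p_{n-1}(V)}{(1-r)^2p_n(\zeta)} .
\]
Using $|1-V|^2\ge(1-2|V|)(1-|V|^2)$, we find
\[
1-|\zeta|^2=(1-r)\bigl(1-|V|^2+r|1-V|^2\bigr)\ge(1-|V|^2)(1-r^2-2r|V|).
\]
As $r\le n^{-1/2}$, the ratio inside the expectation is at most
$C(1-|V|^2)^{-1}e^{4\sqrt n|V|}$. Its mean is at most
$Cn\int_{\CC}e^{-(n-4)|v|^2+4\sqrt n|v|}\,dv\le C$. This proves \eqref{zonal}.

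\textbf{Step 4.} Sum the high degrees.
We have $\|L^{\HH}Ls\|\le C\sqrt K$. Hoeffding's inequality in $s'$ therefore shows that
$|w_{s'}^{\HH}w_s|>n^{-1/4}$ has probability at most $Ce^{-c\sqrt K}$. Moreover
$\sum_{a,b}|(\Phi_s^{a,b},\Phi_{s'}^{a,b})_{L^2}|\le1$. By \eqref{schur} and
\eqref{zonal}, for each fixed $\ell$,
\[
\Bigl\|\sum_{a+b\ge\ell}S_{a,b}\Bigr\|_2^2\le C_\ell K^{-\ell/4}.
\]
By Chebyshev's inequality, this sum exceeds $1/K$ in modulus with probability at most
$C_\ell K^{2-\ell/4}$. Given $A$, choose $\ell\ge4A+8$ and apply \eqref{lowp} to the
finitely many terms with $1\le a+b<\ell$. The lemma follows.\qed

\end{document}
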